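# A short proof of the deviation bound for estimating a dynamic function

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62G05; Secondary 62M05, 60G44.

*Key words and phrases.* Slow and fast components, averaging, locally linear estimator, self-normalized martingale, bandwidth selection.

**Abstract.** Liptser and Spokoiny stated a deviation bound for the locally linear estimator of the averaged drift of a two-scale diffusion. We give a short proof in which a first-moment estimate replaces their moderate deviation theorem. In its literal generality the bound is false, as we show by a counterexample. We obtain it with the original constant in the large-sample regime, under a normalization of one threshold. With a larger prefactor it holds under the original hypotheses alone. The adaptive theorem follows in a few lines.

## 1. Introduction

Let $w,W$ be independent Wiener processes and, for small $\varepsilon>0$, let

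$$dX_t=f(X_t,Y_t)\,dt+g(X_t,Y_t)\,dw_t,\qquad X_0=x_0,\tag{1.1}$$

$$\varepsilon\,dY_t=F(Y_t)\,dt+\sqrt\varepsilon\,G(Y_t)\,dW_t,\qquad Y_0=y_0.\tag{1.2}$$

Write $p$ for the invariant density of the fast component $Y$, and put

$$\bar f(u)=\int f(u,y)p(y)\,dy,\qquad \bar g^2(u)=\int g^2(u,y)p(y)\,dy.$$

The problem is to estimate the *dynamic function* $\bar f$ at a point $x$ from the path $(X_t)_{t\le T}$, without assuming that $X$ is ergodic.

Theorem 3.1 of the preprint of Liptser and Spokoiny, cited below as LS, concerns the locally linear estimator. It bounds by $C_1\lambda e^{-\lambda^2/2}$ the probability that the design is regular and the error exceeds a bias term plus $\lambda$ standard errors. Their adaptive Theorem 4.1 is deduced from it. The proof rests on a moderate deviation theorem that takes a separate paper, Liptser and Spokoiny (1999).

That proof also has a gap. Section 5.3 of LS treats the stochastic term as a scalar martingale, although its weights depend on the whole path. In fact the statement itself needs a correction, so it cannot be proved word for word. We establish the following.

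- The inequality of LS holds with its constant $C_1$ if $T\to\infty$, the product of $T$ and the bandwidth stays away from zero, and the threshold $\mu_{\min}$ is at most $3$. The last condition is a choice of the unit of length.
- Under the hypotheses of LS alone, it holds with a prefactor of order $\lambda^2$.
- Under those hypotheses alone, it can fail with the prefactor $C_1\lambda$.

The proof has two ingredients. One application of Itô's formula shows that the fast component contributes a term tending to zero in probability, and this is all that is needed. The stochastic term is then controlled by a union bound over finitely many exponential supermartingales.

The closest later works are the journal version, Liptser and Spokoiny (2000a), together with Liptser and Spokoiny (2000b) and Spokoiny (2000). As we recall them (their texts were not at hand), they use a vector martingale inequality, a different design event and a prefactor of order $\lambda^3$, and the journal version keeps the moderate deviation theorem. Delattre and Gaïffas (2010) treat locally constant estimators in discrete time without ergodicity. Chen, Qian, Rakhlin and Zhivotovskiy (2026) study obstructions to scale-free bounds for general vector martingales.

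Our tools are classical. The Poisson equation is a standard device in averaging; see Pardoux and Veretennikov (2001). Combining exponential supermartingales goes back to Robbins and Siegmund (1970), and random rounding to a grid is Maurey's argument. Lemma 5.2 is a form of the ratio ergodic theorem. The bias estimate and the geometric grid of scales are taken from LS. The bandwidth rule and its analysis follow Lepski, Mammen and Spokoiny (1997).

Section 2 defines the estimator. Sections 3 and 4 state the results for a fixed and a data-driven bandwidth. Section 5 contains the proofs; the counterexample comes last and is not used elsewhere.

## 2. The locally linear estimator

A *kernel* is a smooth even function $Q\not\equiv0$ with $0\le Q\le1$ that vanishes outside $[-1,1]$. For a bandwidth $h>0$ set

$$n=Th,\qquad Z_t=\frac{X_t-x}{h},\qquad [\xi]=\frac1n\int_0^T\xi_t\,dt.$$

Inside time integrals, $Q$ means $Q(Z_t)$ and $g$ means $g(X_t,Y_t)$. Let

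$$\mu_k=[Z^kQ],\qquad D=\mu_0\mu_2-\mu_1^2,\qquad L_t=\mu_2-\mu_1Z_t.$$

The estimator and its standard error $\sigma_h$ are given by

$$\hat f_h=\frac1{Dn}\int_0^TLQ\,dX,\qquad \sigma_h^2=\frac{[L^2Q^2g^2]}{D^2n}.$$

Coefficients that depend on the whole path, such as $\mu_1$ and $\mu_2$, are always taken outside stochastic integrals.

## 3. Accuracy of the estimate

We use the following conditions, all implied by those of LS.

- $(A_1)$ The functions $f,g,F,G$ are Lipschitz.
- $(A_2)$ Both $|g|$ and $|G|$ take values in $[g_{\min},g_{\max}]$, where $g_{\min}>0$.
- $(A_3)$ The derivative $f_x$ of $f$ in its first argument exists.
- $(A_4)$ For some $l>0$ and all large $|y|$, $yF(y)\le-ly^2$.

The density $p$ is then proportional to $G^{-2}(y)\exp\big(2\int_0^yF/G^2\big)$. Put

$$\Delta_h=\sup_{|u-x|\le h,\ y\in\mathbb R}|f(u,y)-f(x,y)-(u-x)f_x(x,y)|.$$

For constants $0<\mu_{\min}\le\mu_{\max}$ and $0<d_1<1$, the design event and the error event of LS are

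$$A_h=\big\{\mu_0\le\mu_{\max},\ \ \mu_1^2\le d_1\mu_0\mu_2,\ \ [L^2Q^2]\ge\mu_{\min}\big\},$$

$$\mathcal E_{h,\lambda}=A_h\cap\big\{|\hat f_h-\bar f(x)|>(1-d_1)^{-1/2}\Delta_h+\lambda\sigma_h\big\}.$$

The inequality stated in LS is

$$\mathbf P(\mathcal E_{h,\lambda})\le C_1\lambda e^{-\lambda^2/2},\qquad C_1=e(2+\log B_1),\qquad B_1=\frac{g_{\max}^2\mu_{\max}}{g_{\min}^2\mu_{\min}}.\tag{3.1}$$

By (5.1) below, $A_h$ is empty unless $\mu_{\min}\le\mu_{\max}^3$. We assume this, so that

$$B=\frac{g_{\max}^2\mu_{\max}^3}{g_{\min}^2\mu_{\min}}\ge1.$$

**Theorem 3.1.** *Assume $(A_1)$–$(A_4)$. Let $T$ and $h$ depend on $\varepsilon$ so that $\varepsilon T\to0$ and $\varepsilon Th^{-2}\to0$. For each $\lambda\ge1$ the following hold when $\varepsilon$ is small enough.*

*(i) Without further conditions,*

$$\mathbf P(\mathcal E_{h,\lambda})\le25B\lambda^2e^{-\lambda^2/2}.$$

*(ii) If $T\to\infty$ and $\liminf Th>0$, then*

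$$\mathbf P(\mathcal E_{h,\lambda})\le C_0\lambda e^{-\lambda^2/2},\qquad C_0=\tfrac56(4+\log B).$$

*If also $\mu_{\min}\le3$, then $C_0<C_1$, so (3.1) holds.*

*Remark 3.1.* On $A_h$ the bandwidth is bounded and $\sigma_h\asymp(Th)^{-1/2}$, by (5.1). Thus part (ii) covers every regime in which the standard error tends to zero.

*Remark 3.2.* Multiplying $X$, $x$ and $h$ by $c$ divides $\mu_0$ by $c$ and $[L^2Q^2]$ by $c^3$. Hence $\mu_{\max}^3/\mu_{\min}$ is independent of the unit of length, whereas $\mu_{\max}/\mu_{\min}$ is not. The unit can always be chosen so that $\mu_{\min}=1$.

*Remark 3.3.* The proof allows $d_1$ to depend on $\varepsilon$, and $\mu_{\min},\mu_{\max}$ to vary in a compact subset of $(0,\infty)$. For the last assertion of (ii), compactness is no restriction. Indeed, (3.1) is trivial unless $\mu_{\max}/\mu_{\min}$ is bounded in terms of $\lambda$, and then $\mu_{\min}\le\min(3,\mu_{\max}^3)$ confines both constants.

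Some correction to the statement in LS is unavoidable.

**Proposition 3.1.** *For $c\in(0,1)$ consider*

$$f(u,y)=-u,\quad F(y)=-y,\quad g=G=c,\quad x_0=0,\quad \mu_{\min}=\mu_{\max}=c^{-2},\quad d_1=1-c.$$

*For every $C>0$ one can choose $c$, a kernel $Q$, and $x,T,h$ and $\lambda\ge1$, all independent of $\varepsilon$, so that $\mathbf P(\mathcal E_{h,\lambda})>C\lambda e^{-\lambda^2/2}$ for every $\varepsilon$.*

This model meets all the hypotheses of LS and has $C_1=2e$. We do not decide whether (3.1) survives with only the large-sample condition, or with only $\mu_{\min}\le3$.

## 4. Data-driven choice of the bandwidth

Let $\mathcal H$ be a finite set of bandwidths with least element $h_{\min}$, and let $\lambda_1\ge1$, $\lambda_2>0$. We keep the convention of LS that $\sigma_h$ is nonincreasing on $\mathcal H$. Define $\hat h$ as the largest $h\in\mathcal H$ such that

$$|\hat f_h-\hat f_\eta|\le\lambda_1(\sigma_h+\sigma_\eta)+2\lambda_2\sigma_h\quad\text{for all }\eta\in\mathcal H,\ \eta<h.\tag{4.1}$$

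Given $h^*\in\mathcal H$, put

$$A^*=\big\{\Delta_{h^*}\le(1-d_1)^{1/2}\lambda_2\sigma_{h^*}\big\}\cap\bigcap_{h\in\mathcal H}A_h.$$

**Theorem 4.1.** *Suppose the hypotheses of part (i) or part (ii) of Theorem 3.1 hold for $h_{\min}$, and let $\Pi(\lambda)$ be the corresponding bound. For $\lambda\ge1$, nonrandom $h^*$ and small $\varepsilon$,*

$$\mathbf P\Big(|\hat f_{\hat h}-\bar f(x)|>(\lambda+2\lambda_1+3\lambda_2)\sigma_{h^*},\ A^*\Big)\le\#\mathcal H\cdot\Pi(\lambda_1)+\Pi(\lambda).$$

*If $\lambda\ge\lambda_1$, then $h^*$ may be random.*

The factor $\#\mathcal H$ replaces $(\#\mathcal H)^2$ in LS.

*Remark 4.1.* Theorem 3.1(i) holds uniformly in $1\le\lambda\le\sqrt{\log(Th)}$; see Subsection 5.3. For a geometric grid in $[T^{-1/2},1]$ one may therefore take $\lambda_1\asymp\lambda_2\asymp\sqrt{\log\log T}$. If $\Delta_h=O(h^2)$, a bandwidth $h^*\asymp(\log\log T/T)^{1/5}$ then gives the adaptive rate $(\log\log T/T)^{2/5}$ of LS.

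## 5. Proofs

The letter $K$ denotes constants independent of $\varepsilon,T,h$. We write $o_P(1)$ for a quantity that tends to zero in probability after multiplication by $\mathbf 1_{A_h}$.

### 5.1. Decomposition of the error

The definitions give $[LQ]=D$, $[LZQ]=0$ and hence $[L^2Q]=\mu_2D$. On $A_h$,

$$|\mu_k|\le\mu_0\le\min(\mu_{\max},1/h),\qquad \mu_{\min}\le[L^2Q^2]\le\mu_2D\le\mu_0^3.\tag{5.1}$$

In particular $D>0$ there. We may assume $h\le\mu_{\min}^{-1/3}$, since otherwise $A_h$ is empty.

Let $\chi_0$ and $\chi_1$ be $f(x,\cdot)$ and $f_x(x,\cdot)$ minus their $p$-means. By $(A_1)$, $\chi_0$ grows at most linearly and $\chi_1$ is bounded. Introduce the planar vectors

$$\psi=(Q,ZQ),\quad a=(\mu_2,-\mu_1),\quad M=\frac1{\sqrt n}\int_0^T\psi g\,dw,\quad U=\sqrt n\,\big[\psi\,(\chi_0(Y)+hZ\chi_1(Y))\big],$$

and the random seminorm $\|\theta\|=[(\theta\cdot\psi)^2g^2]^{1/2}$ on $\mathbb R^2$. Expanding $f(\cdot,Y_t)$ to first order at $x$ gives

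$$\hat f_h-\bar f(x)=r+\frac{a\cdot(M+U)}{D\sqrt n},\qquad \sigma_h=\frac{\|a\|}{D\sqrt n}.\tag{5.2}$$

By the Cauchy–Schwarz inequality, the remainder satisfies on $A_h$

$$|r|\le\Delta_h\frac{[|L|Q]}D\le\Delta_h\Big(\frac{\mu_0\mu_2}D\Big)^{1/2}\le(1-d_1)^{-1/2}\Delta_h.$$

Put $\theta^*=\pm\lambda a/\|a\|$, with the sign of $a\cdot(M+U)$. Then $\|\theta^*\|=\lambda$, and $\theta^*\cdot(M+U)>\lambda^2$ on $\mathcal E_{h,\lambda}$. So on this event the function $\Lambda(\theta)=\theta\cdot M-\frac12\|\theta\|^2$ satisfies

$$\Lambda(\rho\theta^*)\ge\tfrac12\lambda^2-\tfrac12\lambda^2(\rho-1)^2-2|\theta^*\cdot U|,\qquad 0\le\rho\le2.\tag{5.3}$$

For nonrandom $\theta$, the variable $e^{\Lambda(\theta)}$ is the terminal value of an exponential supermartingale started at $1$. Thus, for any finite nonrandom set $\Theta$,

$$\mathbf P\big(\max_\Theta\Lambda\ge t\big)\le\#\Theta\cdot e^{-t}.\tag{5.4}$$

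Finally, let $\gamma=g_{\max}\sqrt{\mu_{\max}}$ and let $e_1,e_2$ be the coordinate vectors. By (5.1) and $(A_2)$, on $A_h$ we have

$$\|e_i\|\le\gamma,\qquad \theta^*=\pm s\,\frac a{\mu_0},\quad\text{where}\quad \frac\lambda\gamma\le s=\frac{\lambda\mu_0}{\|a\|}\le\frac{\lambda\sqrt B}\gamma.\tag{5.5}$$

It remains to show that $U=o_P(1)$ and to round $\theta^*$ to a small set $\Theta$.

### 5.2. The averaging term

Put $\delta=\varepsilon+\sqrt{\varepsilon T}/h$. It tends to zero, and we assume $\delta\le1$.

**Lemma 5.1.** *Let $\chi$ be a Borel function with $|\chi(y)|\le1+y^2$ and $\int\chi p=0$. Let $\phi\in C^2$ vanish outside $[-2,2]$. Then*

$$\mathbf E\Big|\int_0^T\chi(Y_t)\phi(Z_t)\,dt\Big|\le K\delta\,\|\phi\|_{C^2}.$$

*Proof.* Let $\mathcal L=\frac12G^2\partial_y^2+F\partial_y$. By $(A_2)$ and $(A_4)$, $\mathcal Ly^{2k}\le K_k-ly^{2k}$. Hence every moment of $Y_t$ is bounded uniformly in $t$ and $\varepsilon$.

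Define $u$ by $u(0)=0$ and

$$u'(y)=\frac2{(G^2p)(y)}\int_{-\infty}^y\chi p=-\frac2{(G^2p)(y)}\int_y^\infty\chi p.$$

Since $(G^2p)'=2Fp$, we have $\mathcal Lu=\chi$ almost everywhere. For large $y$ and $t\ge0$, condition $(A_4)$ gives

$$(G^2p)(y+t)\le(G^2p)(y)\,e^{-lt^2/g_{\max}^2},$$

and the mirror inequality holds at $-\infty$. Thus $|u'(y)|\le K(1+y^2)$.

Itô's formula applies to $u(Y)$, because $u'$ is locally Lipschitz and $G$ does not vanish. As $w$ and $W$ are independent,

$$d\big(\varepsilon u(Y)\phi(Z)\big)=\chi\phi\,dt+\sqrt\varepsilon\,u'G\phi\,dW+\frac\varepsilon h\,u\phi'g\,dw+\frac\varepsilon{h^2}\,u\big(h\phi'f+\tfrac12\phi''g^2\big)dt.$$

Take $\|\phi\|_{C^2}=1$ and integrate over $[0,T]$, noting that $|f|\le K(1+|Y|)$ when $|Z|\le2$. The left side has $L^1$ norm at most $K\varepsilon$. The last three terms have $L^1$ norms at most $K\sqrt{\varepsilon T}$, $K\varepsilon\sqrt T/h$ and $K\varepsilon T/h^2$. Each of these is at most $K\delta$. ∎

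We claim that

$$U=o_P(1).\tag{5.6}$$

Passing to subsequences, we may assume that $n$ is bounded away from zero or tends to zero. In the first case (5.6) is immediate from the lemma. In the second, use the Cauchy–Schwarz inequality and apply the lemma to the centered version of $y^2$:

$$|U|^2\le K\mu_0\int_0^T(1+Y_t^2)Q\,dt\le K\mu_0\big(n\mu_0+o_P(1)\big)=o_P(1).$$

### 5.3. Proof of Theorem 3.1(i)

By (5.5), both coordinates of $\theta^*$ lie in $[-\lambda\sqrt B/\gamma,\lambda\sqrt B/\gamma]$. Cut this square into $\lceil\lambda\sqrt B\rceil^2$ equal cells, and let $\Theta$ be the set of their vertices. The cells have side at most $2/\gamma$, and $\#\Theta\le9B\lambda^2$.

Fix a sample point in $\mathcal E_{h,\lambda}$. Round the two coordinates of $\theta^*$ at random, independently and without bias, to obtain a vertex of its cell. Each coordinate has variance at most $\gamma^{-2}$. Since $\Lambda$ is quadratic and $\|e_i\|\le\gamma$, its mean value at the random vertex is at least $\Lambda(\theta^*)-1$. Hence $\max_\Theta\Lambda\ge\Lambda(\theta^*)-1$.

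Now (5.3) with $\rho=1$ and (5.4) give

$$\mathbf P(\mathcal E_{h,\lambda})\le9e^{1.01}B\lambda^2e^{-\lambda^2/2}+\mathbf P\big(2|\theta^*\cdot U|>0.01,\ A_h\big).$$

The last term tends to zero by (5.6), and $9e^{1.01}<25$. ∎

By Lemma 5.1 the last term is also at most $K\lambda\delta/\sqrt n$. This gives the uniformity in $\lambda^2\le\log n$ used in Remark 4.1.

### 5.4. Proof of Theorem 3.1(ii)

For large samples the direction of $a$ is nearly nonrandom, so a grid on a line suffices.

**Lemma 5.2.** *If $T\to\infty$ and $\liminf n>0$, there are nonrandom $b_1,b_2\in[-1,1]$, depending on $h$, such that $\mu_k-b_k\mu_0=o_P(1)$ for $k=1,2$.*

*Proof.* Regard $f,g,\bar f,\bar g$ as functions of $z$ through the argument $x+hz$, and put $\omega(z)=\exp\big(2h\int_0^z\bar f/\bar g^2\big)$. Choose $b_k$ so that $q(z)=(z^k-b_k)Q(z)$ satisfies $\int q\omega/\bar g^2=0$. We must show that $[q(Z)]=o_P(1)$.

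Define $v$ by $v(0)=0$ and $v'(z)=2\omega(z)^{-1}\int_{-1}^zq\omega/\bar g^2$. Then $v'$ vanishes outside $[-1,1]$, the functions $v,v',v''$ are bounded uniformly in $h$, and

$$\tfrac12\bar g^2v''+h\bar fv'=q.$$

By Itô's formula,

$$\big[\tfrac12g^2v''+hfv'\big]=\frac hT\big(v(Z_T)-v(Z_0)\big)-\frac1T\int_0^Tgv'\,dw=o_P(1).$$

The integrand on the left equals

$$q+q\Big(\frac{g^2}{\bar g^2}-1\Big)+hv'\Big(f-\bar f\,\frac{g^2}{\bar g^2}\Big).$$

Each of the last two terms has the form $\phi(z)H(z,y)$, where $\phi$ is $q$ or a fixed smooth cutoff supported in $[-2,2]$. For $|z|\le2$, the function $H$ has zero $p$-mean in $y$, is bounded by $K(1+|y|)$, and is Lipschitz in $z$ with constant $Kh(1+|y|)$.

Fix $\eta>0$. A smooth partition of unity splits $\phi$ into finitely many pieces $\phi_j$, each supported within $\eta$ of a point $z_j\in[-2,2]$. Then

$$\mathbf E\Big|[\phi H]-\sum_j[\phi_j(Z)H(z_j,Y)]\Big|\le\frac{K\eta hT}n=K\eta.$$

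Each summand is $o_P(1)$ by Lemma 5.1. Since $\eta$ is arbitrary, $[\phi H]=o_P(1)$, and the lemma follows. ∎

Put $b=(b_2,-b_1)$. By the lemma and (5.1), $a/\mu_0=b+o_P(1)$.

Cover the range of $s$ in (5.5) by at most $1+\frac\lambda4\log B$ intervals of the form $[t,te^{2/\lambda}]$. Let $s_j$ be the harmonic mean of the endpoints of the $j$th interval, and put $\Theta=\{\pm s_jb\}$. If $s$ lies in the $j$th interval, then $\rho=s_j/s$ satisfies $|\rho-1|\le\tanh(1/\lambda)\le1/\lambda$, and $\rho\theta^*=\pm s_jb+o_P(1)$.

The vector $M$ is bounded in probability on $A_h$, by (5.4) applied to $\{\pm e_1,\pm e_2\}$. So replacing $\rho\theta^*$ by $\pm s_jb$ changes $\Lambda$ by $o_P(1)$. By (5.3) and (5.6),

$$\max_\Theta\Lambda\ge\tfrac12(\lambda^2-1)-o_P(1)\quad\text{on }\mathcal E_{h,\lambda}.$$

Therefore (5.4) yields

$$\limsup_{\varepsilon\to0}\mathbf P(\mathcal E_{h,\lambda})\le2\sqrt e\Big(1+\frac\lambda4\log B\Big)e^{-\lambda^2/2}<C_0\lambda e^{-\lambda^2/2}.$$

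If $\mu_{\min}\le3$, then $B\le\mu_{\min}^2B_1^3\le9B_1^3$, so $C_0\le5.2+2.5\log B_1<C_1$. ∎

### 5.5. Proof of Theorem 4.1

Theorem 3.1 applies to every choice $h(\varepsilon)\in\mathcal H$, and hence holds uniformly over $\mathcal H$. Remove from $A^*$ the event $\mathcal E_{h^*,\lambda}$ and all the events $\mathcal E_{h,\lambda_1}$, $h\in\mathcal H$. Their total probability is at most $\Pi(\lambda)+\#\mathcal H\cdot\Pi(\lambda_1)$.

Since $\Delta_h$ is nondecreasing, on the remaining set we have

$$|\hat f_\eta-\bar f(x)|\le\lambda_2\sigma_{h^*}+\lambda_1\sigma_\eta\quad\text{for all }\eta\in\mathcal H,\ \eta\le h^*.$$

Thus $h^*$ passes the test (4.1), and $\hat h\ge h^*$. Consequently

$$|\hat f_{\hat h}-\bar f(x)|\le|\hat f_{\hat h}-\hat f_{h^*}|+|\hat f_{h^*}-\bar f(x)|\le2(\lambda_1+\lambda_2)\sigma_{h^*}+(\lambda_2+\lambda)\sigma_{h^*}.$$

If $\lambda\ge\lambda_1$, then $\mathcal E_{h^*,\lambda}\subset\bigcup_h\mathcal E_{h,\lambda_1}$, even for random $h^*$. ∎

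### 5.6. Proof of Proposition 3.1

Suppose that for some $C$ no such choice exists. Call a random variable $R$ *admissible* if

$$\mathbf P(|R|>\lambda)\le C\lambda e^{-\lambda^2/2}\quad\text{for all }\lambda\ge1.$$

A ratio with zero denominator is set to zero. By the portmanteau theorem for open sets, admissibility passes to the limit when numerator and denominator converge jointly in law.

*Step 1: removing the design event.* Let $dX=-X\,dt+dw$, $X_0=0$, and take any $Q,x,T,h$. Apply the supposed bound to $cX$, $cx$ and $ch$. Here $\Delta_h=0$, $U=0$, and the error divided by its standard error does not depend on $c$. In terms of $X$, the design event is

$$\{\mu_0\le1/c,\ \ \mu_1^2\le(1-c)\mu_0\mu_2,\ \ [L^2Q^2]\ge c\},$$

which increases to $\{[L^2Q^2]>0\}$ as $c\downarrow0$. By (5.2), the ratio

$$\int_0^T\Phi\,dw\Big/\Big(\int_0^T\Phi^2dt\Big)^{1/2}\tag{5.7}$$

is therefore admissible for $\Phi=LQ$.

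Let $k\ge0$ be smooth with compact support. For large $x$, take $h=2x$ and $Q(z)$ proportional to $k(x+hz)+k(x-hz)$. On each path, once $x$ is large enough, $L_tQ(Z_t)$ is proportional to

$$k(X_t)\int_0^T(1-X_s/x)(X_t-X_s)k(X_s)\,ds.$$

Letting $x\to\infty$ shows that (5.7) is admissible for $\Phi_t=k(X_t)\int_0^T(X_t-X_s)k(X_s)\,ds$.

*Step 2: a limit with two independent parts.* Put $S(u)=\int_0^ue^{t^2}dt$. For large $m$ take

$$N=S(m),\qquad T=\sqrt\pi\,N,\qquad k(u)=\kappa(S(u)/N),$$

where $\kappa\ge0$ is smooth with compact support in $\mathbb R\setminus\{0\}$. The local martingale $S(X_t)/N$ equals $\beta_{\alpha(t)}$, where $\alpha$ is its quadratic variation and $\beta$ is a Brownian motion.

Let $\tau$ be the time at which the local time of $\beta$ at zero reaches $1$. By Tanaka's formula and the ergodic theorem, the local time of $X$ at zero is asymptotic to $T/\sqrt\pi=N$. So that of $\beta$ at time $\alpha(T)$ tends to $1$. Inverse local time is stochastically continuous, whence $\alpha(T)-\tau\to0$ in probability as $m\to\infty$.

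We have $S'(u)\sim2uS(u)$ as $|u|\to\infty$. Hence, uniformly for $y=S(u)/N$ in the support of $\kappa$,

$$u/m\to\operatorname{sgn}y,\qquad 2mN/S'(u)\to1/|y|.$$

Substitute $dw=(N/S')\,d\beta$ and $dt=(N/S')^2d\alpha$ in (5.7). The powers of $m$ cancel, and in the limit

$$R=\frac{I_-M_+-I_+M_-}{(I_-^2V_++I_+^2V_-)^{1/2}}$$

is admissible. Here, with $\kappa_\pm(y)=\kappa(y)\mathbf 1\{\pm y>0\}$,

$$M_\pm=\int_0^\tau\frac{\kappa_\pm(\beta)}{|\beta|}\,d\beta,\qquad V_\pm=\int_0^\tau\frac{\kappa_\pm^2(\beta)}{\beta^2}\,dt,\qquad I_\pm=\int_0^\tau\frac{\kappa_\pm(\beta)}{\beta^2}\,dt.$$

By increasing approximation, $R$ stays admissible for $\kappa(y)=|y|^\nu$, $\nu>2$. For this choice, Itô's formula and $\beta_\tau=0$ give $M_\pm=\mp\frac{\nu-1}2I_\pm$. The positive variables $R_\pm=|M_\pm|/\sqrt{V_\pm}$ then satisfy

$$|R|=2(R_+^{-2}+R_-^{-2})^{-1/2}\ge\sqrt2\min(R_+,R_-).$$

They are independent and identically distributed, being the same functional of the positive and of the negative excursions before $\tau$. Hence $\mathbf P(R_+>t)\le K\sqrt t\,e^{-t^2/2}$ for $t\ge1$. Integration gives, with $K$ independent of $\nu$,

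$$\mathbf E\,e^{sR_+-s^2/2}\le Ks^{3/2},\qquad s\ge1.\tag{5.8}$$

*Step 3: contradiction for large $\nu$.* Write $V=V_+$ and, for $\theta>0$, put $\mathcal D_\theta=\exp(-\theta M_+-\theta^2V/2)$. The diffusion with unit noise and drift $-\theta y_+^{\nu-1}$ is recurrent. By Girsanov's theorem, $\mathcal D_\theta$ is therefore the density of its law $\mathbf P_\theta$ up to time $\tau$.

For a recurrent diffusion with unit noise started at zero, the mean occupation density up to $\tau$ is the speed density normalized to equal $1$ at zero (Itô and McKean, 1965). Thus

$$\mathbf E_\theta(\theta^2V)=\theta^2\int_0^\infty y^{2\nu-2}e^{-2\theta y^\nu/\nu}dy=\frac\nu4\Big(\frac{2\theta}\nu\Big)^{1/\nu}\Gamma\Big(2-\frac1\nu\Big)\le\frac\nu4\,\theta^{1/\nu}.$$

As $\nu\to\infty$, $V^{1/(2\nu)}\to\max_{[0,\tau]}\beta>0$ almost surely under $\mathbf P$. Fix $J$ so that $\mathbf P(J^{2\nu}V<1)\le1/(16e)$ for all large $\nu$, and let $J^\nu\le\theta\le(eJ)^\nu$.

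Markov's inequality gives $\mathbf P_\theta(\theta^2V>eJ\nu)\le\frac14$. Since $\mathcal D_\theta^2=\mathcal D_{2\theta}e^{\theta^2V}$, the Cauchy–Schwarz inequality gives

$$\mathbf P_\theta(\theta^2V<1)\le\big(e\,\mathbf P(\theta^2V<1)\big)^{1/2}\le\tfrac14.$$

Therefore $\mathbf E\big(\mathcal D_\theta;\ 1\le\theta^2V\le eJ\nu\big)\ge\frac12$. Integrate this against $d\theta/\theta$, substitute $s=\theta\sqrt V$, and use (5.8):

$$\frac\nu2\le\int_1^{\sqrt{eJ\nu}}\mathbf E\,e^{sR_+-s^2/2}\,\frac{ds}s\le K\nu^{3/4}.$$

This is false for large $\nu$. ∎
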